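# A short proof of Singh's rates of uniform strong consistency for kernel estimators of derivatives of a density

Claude

*Autonomous unpublished manuscript*

Singh (1977) obtained almost sure rates of convergence, uniform on the real line, for kernel estimators of the $p$th derivative of a density. He assumed a bound on the bias and a continuous kernel of bounded variation supported in the unit interval, and his proof rests on the law of the iterated logarithm for empirical distribution functions. This note proves his theorem, under the same assumptions, from a telescoping identity for a product of independent factors, Markov's inequality and the Borel–Cantelli lemma. At the bandwidths of his theorem, the argument also removes the factor $(\log\log n)^{1/2}$ from the rates.

*AMS subject classification.* Primary 62G07; secondary 60E15, 62G20.

*Key words and phrases.* Kernel estimator, density derivative, almost sure uniform rate, total variation, maximal inequality.

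## 1. Introduction

Bhattacharya (1967) and Schuster (1969) estimated the derivative $f^{(p)}$ of a density $f$ by differentiating a kernel estimator of $f$. Singh (1977) chose the kernel to suit the derivative, and proved rates for the bias, the almost sure uniform error and the mean squared error. The first and third are direct calculations. The second, his Theorem 3.2, requires control of a random supremum over the whole line, and we take it as the main theorem.

Our proof controls this supremum in one step. The exponential of a sum of independent random functions is a product of independent factors. Its expected total variation can therefore be estimated one factor at a time, and a function is bounded by one of its values plus its total variation. No empirical process theorem or concentration inequality is quoted.

The contribution is this proof. The sharper rates that come with it are also obtainable by the later methods described in Section 2. We include Singh's bias and variance calculations, so that all three of his theorems and their corollaries are covered.

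In what follows $X_1,X_2,\dots$ are independent with common density $f$. We write $\|g\|=\|g\|_\infty=\sup_x|g(x)|$, $\|g\|_t$ for the $L^t$ norm, and $V(g)$ for the total variation of $g$ on the line. We set $1/\infty=0$. A derivative that appears in a hypothesis is assumed to exist everywhere.

## 2. Known results

Fix integers $r>p\ge0$. Let $K$ be a bounded Borel function, zero outside $(0,1)$, such that

$$\frac1{j!}\int y^jK(y)\,dy=\begin{cases}1,&j=p,\\0,&j\ne p,\end{cases}\qquad j=0,\dots,r-1. \tag{2.0}$$

Put $M=\|K\|$. For bandwidths $0<h=h(n)\to0$, Singh's estimator is

$$\hat f^{(p)}(x)=\frac1{nh^{p+1}}\sum_{j=1}^n g_j(x),\qquad g_j(x)=K\Big(\frac{X_j-x}{h}\Big). \tag{2.1}$$

His two bias hypotheses are the cases $\beta=r$ and $\beta=r-1/t$, $1<t<\infty$, of

$$\|E\hat f^{(p)}-f^{(p)}\|=O(h^{\beta-p}). \tag{2.2}$$

**Theorem 2.1** (Singh (1977), Theorem 3.2 and Remark 3.2.1). *Suppose that $K$ is continuous, $V(K)<\infty$, and (2.2) holds for the bandwidths in use, where $\beta=r-1/t$ and $1<t\le\infty$. If $h=n^{-1/(2\beta+2)}$, then*

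$$\|\hat f^{(p)}-f^{(p)}\|=O\big(h^{\beta-p}(\log\log n)^{1/2}\big)\quad\text{w.p. }1. \tag{2.3}$$

*If $h=(n^{-1}\log\log n)^{1/(2\beta+2)}$, then the left side of (2.3) is $O(h^{\beta-p})$ w.p. 1.*

Like Nadaraya (1965) and Schuster (1969), Singh integrates by parts. This bounds $\|\hat f^{(p)}-E\hat f^{(p)}\|$ by $V(K)h^{-p-1}\|F_n-F\|$, where $F_n$ and $F$ are the empirical and true distribution functions. All the probabilistic work is then done by the following result.

**Theorem 2.2** (Chung (1949), Kiefer (1961)). *With probability 1, $\|F_n-F\|=O\big((n^{-1}\log\log n)^{1/2}\big)$.*

**Remark 2.2.1.** A standard proof of Theorem 2.2 combines the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) with a maximal inequality over geometric blocks of sample sizes. Reeve (2024) and Le Boudec (2026) have given short proofs of the first inequality. The second ingredient is still needed on this route, since the first, with the Borel–Cantelli lemma alone, gives $\log n$ in place of $\log\log n$.

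Later work uses the fact that each $g_j(x)$ has variance $O(h)$ when $f$ is bounded. This leads to a random error of order $(\log n/(nh^{2p+1}))^{1/2}$. Silverman (1978) uses strong approximation, and Stute (1982) the oscillation modulus of the empirical process. Giné and Guillou (2002) and Einmahl and Mason (2005) use entropy bounds and Talagrand's inequality. Portier (2026) treats nonnegative piecewise monotone kernels by symmetrization and shatter coefficients. For further results on derivative estimators, see Singh (1981) and Karunamuni and Mehra (1990).

The closest elementary argument is of the kind found in Bahadur (1966) and Härdle, Janssen and Serfling (1988). In the present setting it reduces the estimator to increments of $F_n-F$, chooses a grid depending on $n$, controls the error between grid points by monotonicity, and applies Bernstein's inequality with a union bound. We keep from it only the usual estimate of the exponential moment of one summand. The reduction to $F_n$, the choice of mesh, the discretization error and the union bound over the grid are all replaced by identity (3.2) below.

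## 3. Results, proofs and rates of convergence

We begin with Singh's bias calculation, which also shows that boundedness of $f$ need not be assumed.

**Theorem 3.1.** *If $f^{(r)}$ is locally integrable, then for all $x$ and all $h>0$,*

$$|E\hat f^{(p)}(x)-f^{(p)}(x)|\le Mh^{r-p-1}\int_x^{x+h}|f^{(r)}|. \tag{3.0}$$

*In particular, if $\|f^{(r)}\|_t<\infty$ for some $1\le t\le\infty$, then (2.2) holds with $\beta=r-1/t$.*

**Proof.** An everywhere differentiable function with locally integrable derivative is locally absolutely continuous (Rudin (1987), Theorem 7.21). So Taylor's formula with integral remainder gives, for $0\le y\le1$,

$$\Big|f(x+hy)-\sum_{j<r}f^{(j)}(x)\frac{(hy)^j}{j!}\Big|\le h^{r-1}\int_x^{x+h}|f^{(r)}|.$$

Integration against $h^{-p}K(y)\,dy$ turns $f(x+hy)$ into $E\hat f^{(p)}(x)$ and, by (2.0), turns the sum into $f^{(p)}(x)$. This proves (3.0). Hölder's inequality bounds the integral in (3.0) by $h^{1-1/t}\|f^{(r)}\|_t$. □

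**Corollary 3.1.1.** *If $\|f^{(k)}\|_t<\infty$ for some $k\ge1$ and $1\le t\le\infty$, then $f$ is bounded.*

**Proof.** The Gram matrix of $1,y,\dots,y^{k-1}$ on $(0,1)$ is invertible. Hence some kernel $L$, polynomial on $(0,1)$ and zero elsewhere, satisfies (2.0) with $p=0$ and $r=k$. For this kernel and $h=1$, (3.0) gives

$$f(x)\le\int_0^1L(y)f(x+y)\,dy+\|L\|\int_x^{x+1}|f^{(k)}|\le\|L\|\,(1+\|f^{(k)}\|_t).\qquad\square$$

The next lemma takes the place of Theorem 2.2.

**Lemma 3.1.** *Let $Y_1,\dots,Y_n$ be independent random functions on the line with $\|Y_j\|\le1$ and $V(Y_j)\le1$. Suppose that $EY_j(x)=0$ and $EY_j(x)^2\le\sigma^2$ for all $j$ and $x$. Then*

$$E\sup_{x\in\mathbb Q}\exp\sum_{j=1}^nY_j(x)\le4n\,e^{n\sigma^2}. \tag{3.1}$$

**Proof.** Put $W_j=e^{Y_j}$ and $Z=W_1\cdots W_n$. On $[-1,1]$ the function $e^u$ is at most $1+u+u^2$ and has Lipschitz constant $e$. Thus $EW_j(x)\le e^{\sigma^2}$ and $V(W_j)\le e$. Changing one factor at a time, we have

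$$Z(y)-Z(x)=\sum_{j=1}^n\big(W_j(y)-W_j(x)\big)\prod_{i<j}W_i(y)\prod_{i>j}W_i(x). \tag{3.2}$$

The $n$ factors in each term are independent, so

$$E|Z(y)-Z(x)|\le e^{n\sigma^2}\sum_{j=1}^nE|W_j(y)-W_j(x)|.$$

Summing over consecutive pairs of any points $x_0<\dots<x_m$, and using $V(W_j)\le e$, we obtain

$$E\max_kZ(x_k)\le EZ(x_0)+\sum_{k=1}^mE|Z(x_k)-Z(x_{k-1})|\le(1+en)\,e^{n\sigma^2}\le 4n\,e^{n\sigma^2}.$$

The bound does not depend on the points. Let them exhaust $\mathbb Q$ and apply monotone convergence. □

**Theorem 3.2.** *Suppose that $K$ is continuous and $V(K)<\infty$. Suppose also that, for some real $\beta>p$, (2.2) holds and $nh^{2\beta+1}\ge\log n$ for all large $n$. Then*

$$\|\hat f^{(p)}-f^{(p)}\|=O(h^{\beta-p})\quad\text{w.p. }1. \tag{3.3}$$

**Proof.** Since $\|E\hat f^{(p)}\|\le Mh^{-p-1}$, condition (2.2) at one large $n$ shows that $f^{(p)}$ is bounded. Hence $f$ is bounded, directly if $p=0$ and by Corollary 3.1.1 otherwise. With $B=M^2\|f\|$,

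$$Eg_j(x)^2\le M^2\int_x^{x+h}f\le Bh. \tag{3.4}$$

Put $a=nh^{2\beta+1}$ and $Y_j=h^\beta(g_j-Eg_j)$, so that

$$\sum_{j=1}^nY_j=a\,h^{p-\beta}\big(\hat f^{(p)}-E\hat f^{(p)}\big).$$

We have $V(g_j)=V(K)$, and therefore $V(Eg_j)\le V(K)$. It follows that $\|Y_j\|\le2Mh^\beta$ and $V(Y_j)\le2V(K)h^\beta$, and both bounds tend to zero. By (3.4), for large $n$ Lemma 3.1 applies to the $Y_j$ and to the $-Y_j$ with $n\sigma^2=Ba$. These functions are continuous, so suprema over $\mathbb Q$ equal suprema over the line. Markov's inequality now gives, for large $n$,

$$\begin{aligned}P\big\{\|\hat f^{(p)}-E\hat f^{(p)}\|>(B+3)h^{\beta-p}\big\}&=P\Big\{\Big\|\sum_jY_j\Big\|>(B+3)a\Big\}\\&\le8n\,e^{Ba}e^{-(B+3)a}\le8n^{-2}.\end{aligned} \tag{3.5}$$

The Borel–Cantelli lemma and (2.2) yield (3.3). □

**Corollary 3.2.1.** *Theorem 2.1 holds, and under its hypotheses the factor $(\log\log n)^{1/2}$ may be deleted from (2.3).*

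**Proof.** Here $\beta>r-1\ge p$. Both bandwidths in Theorem 2.1 are eventually at least $n^{-1/(2\beta+2)}$. So for large $n$ we have $nh^{2\beta+1}\ge n^{1/(2\beta+2)}\ge\log n$, and Theorem 3.2 applies. □

**Remark 3.2.1.** Let $K$ be as in Theorem 3.2, let $\|f^{(r)}\|_t<\infty$ with $1<t\le\infty$, and put $\beta=r-1/t$. The smallest bandwidth allowed by Theorem 3.2 is $h=(n^{-1}\log n)^{1/(2\beta+1)}$. With Theorem 3.1 it gives the familiar rate

$$\|\hat f^{(p)}-f^{(p)}\|=O\big((n^{-1}\log n)^{(\beta-p)/(2\beta+1)}\big)\quad\text{w.p. }1,$$

which is faster than those of Theorem 2.1 by a power of $n$.

The mean square results require neither continuity nor bounded variation of $K$. The next theorem and its proof are Singh's. We read the factor $M^2$ in his (3.11) as multiplying both terms, as his variance bound (3.12) requires.

**Theorem 3.3.** *Whenever (3.0) holds,*

$$E\big(\hat f^{(p)}(x)-f^{(p)}(x)\big)^2\le M^2\bigg\{\Big(h^{r-p-1}\int_x^{x+h}|f^{(r)}|\Big)^2+\frac1{nh^{2p+2}}\int_x^{x+h}f\bigg\}. \tag{3.6}$$

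**Proof.** The variance of $\hat f^{(p)}(x)$ is at most $(nh^{2p+2})^{-1}Eg_1(x)^2$. Apply the first inequality of (3.4), which holds for every density, and add the squared bias. □

**Corollary 3.3.1.** *Let $\|f^{(r)}\|_t<\infty$ for some $1\le t\le\infty$, and put $\beta=r-1/t$. If $nh^{2\beta+1}\ge1$ for all large $n$, then*

$$\big\|E(\hat f^{(p)}-f^{(p)})^2\big\|=O(h^{2(\beta-p)}). \tag{3.7}$$

**Proof.** The first term of (3.6) is $O(h^{2(\beta-p)})$ by Hölder's inequality. The second is $O(1/(nh^{2p+1}))$ by Corollary 3.1.1. Both bounds are uniform in $x$, and $1/(nh^{2p+1})\le h^{2(\beta-p)}$ for large $n$. □

Singh's Corollaries 3.3.1–3.3.4 are the cases $h=n^{-1/(2\beta+1+1/t_*)}$, $1\le t_*\le\infty$, with each of $t$ and $t_*$ finite or infinite. His additional assumption $\|f\|_{t_*}<\infty$ holds automatically, by Corollary 3.1.1.

## 4. Final remarks

Continuity of $K$ was used in Theorem 3.2 only to pass from $\mathbb Q$ to the line, and it can be dropped. If $V(K)<\infty$, the set $D$ of discontinuities of $K$ is countable. With probability 1, $X_i-X_j\notin h(n)(D-D)$ for all $n$ and all $i\ne j$. In that event at most one $g_j$ is discontinuous at any given $x$. Also $Eg_j$ is continuous, by dominated convergence. Hence

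$$\Big\|\sum_jY_j\Big\|\le\sup_{x\in\mathbb Q}\Big|\sum_jY_j(x)\Big|+2Mh^\beta.$$

The supremum on the right is $O(a)$ w.p. 1 as before, and the last term tends to zero, so (3.3) follows. This admits polynomial kernels that do not vanish at $0$ and $1$.

The proof does not recover Theorem 2.2, which Singh's conclusions turn out not to need. Nor does it give exact limiting constants such as those of Stute (1982) and Giné and Guillou (2002).

The ingredients of Lemma 3.1 are classical. The bound on $EW_j(x)$ is the first step of the Bernstein–Chernoff method, and (3.2) is the identity used to compare products of characteristic functions. Bounding a random maximum through expected variation is familiar from upcrossing arguments, as in Davies (1987). Ibragimov and Has'minskii (1981) control suprema of likelihood ratios, which are also products of independent factors, through moments of their increments. We do not know an earlier source for the combination in Lemma 3.1 or for its use in proving Theorem 2.1.
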